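# SHRINKAGE OF SMALL SINGULAR VALUES ALONE: MINIMAX ESTIMATION THAT KEEPS THE LEADING PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

Key Words: Blyth's method, majorization, matrix mean, reduced rank, singular value decomposition, Stiefel manifold.

## ABSTRACT

Takemura and Kuriki (1998) obtained minimax estimators of a normal mean matrix which shrink toward the matrices of rank $q$. They left open whether minimaxity is possible when the first $q$ singular values are not shrunk. We settle this question for $n\times p$ matrices with identity covariance, squared error loss and fixed $q$. The usual estimator can be dominated by shrinking only the remaining singular values toward zero if and only if $m=(n-q)(p-q)\ge3$. The improvement can be made uniform over all means of rank at most $q$ if $m\ge(q+1)(q+2)$, and this condition is necessary when only the smallest singular value is shrunk. For $m\ge200q\sqrt{np}$ we give an explicit minimax estimator which always keeps the first $q$ components and which, when the mean has rank at most $q$, equals the truncated singular value decomposition with high probability.

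## 1. INTRODUCTION

Takemura and Kuriki (1998) interpreted descriptive principal component analysis as Stein shrinkage toward a non-convex cone. Their minimax estimators can shrink the small singular values only if they shrink the large ones as well, whereas the data analyst leaves the large ones alone. In their Section 5 they report that they could not justify this practice. In this paper we determine the dimensions in which it can be justified.

Let $n\ge p>q\ge1$ and $X\sim N_{n\times p}(M,I_n\otimes I_p)$. The risk of an estimator is $R(M,\hat M)=E\|\hat M-M\|^2$, where $\|\cdot\|$ is the Frobenius norm. Since $X$ is minimax with constant risk, $\hat M$ is minimax if and only if

$$\Delta R(M)=R(M,\hat M)-np\le0\quad\text{for all }M .$$

Write the singular value decomposition as $X=\sum_{i=1}^p l_ig_ih_i'$, $l_1\ge\dots\ge l_p\ge0$. The matrices of rank $q$ form a cone $\mathcal M$ of dimension $d=q(n+p-q)$ and codimension

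$$m=(n-q)(p-q).$$

The projection of $X$ onto $\mathcal M$ is $X_{\mathcal M}=\sum_{i\le q}l_ig_ih_i'$, and the residual is $E_{\mathcal M}=X-X_{\mathcal M}$. Theorem 4.1 of Takemura and Kuriki (1998) concerns estimators

$$\hat M=(1-\phi_1)X_{\mathcal M}+(1-\phi_2)E_{\mathcal M}\tag{1.1}$$

with data dependent $\phi_1,\phi_2$. One of its hypotheses is $\phi_1l_q^2\ge\phi_2l_{q+1}^2$, so that $\phi_1=0$ forces $\phi_2=0$.

We study the class $\mathcal K_q$ of estimators

$$\hat M=\sum_{i=1}^p(l_i-a_i)g_ih_i',\qquad a_1=\dots=a_q=0,\quad 0\le a_j\le l_j\ \ (j>q),\tag{1.2}$$

where the $a_j$ are measurable functions of $X$. We prove three results.

First, if $m\ge3$, some estimator (1.1) with $\phi_1=0$ and $0\le\phi_2\le1$ has risk below $np$ everywhere. If $m\le2$, the only minimax member of $\mathcal K_q$ is $X$ (Theorem 4.1).

Second, if $m\ge(q+1)(q+2)$, some minimax member of $\mathcal K_q$ has risk bounded away from $np$ over all $M$ of rank at most $q$. For $q=p-1$ this condition is also necessary (Theorem 4.2).

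Third, if $m\ge200q\sqrt{np}$, an explicit minimax member of $\mathcal K_q$ equals $X_{\mathcal M}$ with probability at least $1-2\exp\{-m^2/(3520npq)\}$ whenever $\operatorname{rank}M\le q$ (Theorem 4.3 and Corollary 4.1). The estimators in the last two results use one shrinkage factor for $l_{q+1}$ and another for $l_{q+2},\dots,l_p$.

Minimax estimators of $M$ go back to Efron and Morris (1972), Stein (1973) and Zheng (1986). Later work includes the Bayes estimators of Tsukuma (2008) and Matsuda and Komaki (2015), the treatment of matrix quadratic loss by Matsuda and Strawderman (2022), and the Schatten norm shrinkage of Li, Matsuda and Komaki (2024). The estimators proposed there shrink $l_1$, and we know of no earlier minimax member of $\mathcal K_q$ other than $X$. The standard method of proof, which makes the unbiased estimator of $\Delta R$ nonpositive, cannot produce one (Lemma 2.1). For a vector mean, Maruyama and Takemura (2023) showed under mild conditions that spherically symmetric estimators which stop shrinking at large observations are not minimax.

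We replace the unbiased estimator by an upper bound which allows shrinkage to be moved from a larger singular value to a smaller one. The ordering property behind this bound is not new. It underlies the positive-part and order-preserving improvements of Tsukuma (2008), and Sheena and Takemura (1992) used its analogue for covariance matrices. Our negative results use the method of Blyth (1951) and Brown (1971).

Section 2 gives the risk bound. Section 3 studies a prior carried by the matrices with equal singular values, which is needed only for the negative results. Section 4 proves the main theorems, and Section 5 discusses what remains open. The letters $C,c$ denote positive constants which may change from line to line and, unless stated otherwise, depend only on $n,p,q$.

## 2. TRANSFER OF SHRINKAGE BETWEEN SINGULAR VALUES

We first show why a new risk bound is needed. For $\hat M=X-G(X)$, Stein's unbiased estimator of $\Delta R$ is $\|G\|^2-2\operatorname{div}G$.

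**Lemma 2.1** *Let $G$ be weakly differentiable with $g_1'Gh_1=0$ a.e. If $\|G\|^2-2\operatorname{div}G\le0$ a.e., then $G=0$ a.e.*

**Proof** For $t>0$ the function $\eta=(t-l_1)_+$ is Lipschitz with compact support, and its gradient is a.e. a multiple of $g_1h_1'$. Hence $\int\eta\operatorname{div}G\,dX=0$, and so $\int\eta\|G\|^2dX\le0$ for every $t$. Q.E.D.

Put $x_i=l_i^2$ and $\mathcal L=\{l\mid l_1\ge\dots\ge l_p\ge0\}$. By James (1954), Lebesgue measure $dX$ is proportional to the product of the invariant measures of the singular vectors and

$$J(l)\,dl=\prod_i l_i^{n-p}\prod_{i<j}(x_i-x_j)\,dl .$$

Call $b:\mathcal L\to R^p$ *regular* if it is locally Lipschitz, it and its first derivatives have polynomial growth, and $b_p=0$ when $l_p=0$. Define $D(b)=J^{-1}\sum_i\partial(Jb_i)/\partial l_i$. In terms of $\beta_i=l_ib_i$,

$$D(b)=\sum_i\Big(2\frac{\partial\beta_i}{\partial x_i}+(n-p-1)\frac{\beta_i}{x_i}\Big)+2\sum_{i<j}\frac{\beta_i-\beta_j}{x_i-x_j}.\tag{2.1}$$

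Equivalently, $D(b)$ is twice the divergence of the vector field $\sum_i\beta_i\,\partial/\partial x_i$ with respect to the measure

$$\prod_ix_i^{(n-p-1)/2}\prod_{i<j}(x_i-x_j)\,dx .\tag{2.2}$$

**Lemma 2.2** *Let $\theta_i=E[g_i'Mh_i\mid l]$. Then $\theta_1\ge\dots\ge\theta_p\ge0$, and $E\sum_ib_i(l_i-\theta_i)=E\,D(b)$ for every regular $b$.*

**Proof** Let $F(l)$ be the average of $\exp(\sum_il_ig_i'Mh_i)$ over the invariant measures. The density of $l$ is proportional to $J(l)e^{-\|l\|^2/2}F(l)$, and $\theta_i=\partial\log F/\partial l_i$.

The function $F$ is convex on $R^p$ and invariant under permutations and sign changes of the coordinates. For such a map $\sigma$, convexity gives $(\nabla F(l)-\sigma\nabla F(l))'(l-\sigma l)\ge0$. Taking for $\sigma$ a transposition or a single sign change gives the ordering.

The identity follows by integration by parts on $\mathcal L$. There are no boundary terms, because $J=0$ on the faces $l_i=l_{i+1}$ and $b_p=0$ on the face $l_p=0$. Q.E.D.

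**Theorem 2.1** *Let $\hat M=\sum_i(l_i-a_i(l))g_ih_i'$, where $a$ is measurable and of polynomial growth. Let $b$ be regular and satisfy*

$$\sum_{i\le j}a_i\le\sum_{i\le j}b_i,\qquad j=1,\dots,p.\tag{2.3}$$

*Then $\Delta R(M)\le E\,B$ for every $M$, where*

$$B=\sum_ia_i^2+2\sum_i(b_i-a_i)l_i-2D(b).\tag{2.4}$$

**Proof** By Lemma 2.2,

$$\Delta R=E\Big[\sum_ia_i^2-2\sum_ia_i(l_i-\theta_i)\Big]=E\,B-2E\sum_i(b_i-a_i)\theta_i .$$

With $\theta_{p+1}=0$, the last sum equals $\sum_j(\theta_j-\theta_{j+1})\sum_{i\le j}(b_i-a_i)$, which is nonnegative. Q.E.D.

**Remark 2.1** For $b=a$, (2.4) is the unbiased estimator of $\Delta R$. In general $b$ may shrink the large singular values although $a$ does not. The middle term of (2.4) is the price of moving that shrinkage to the smaller singular values. It is low when they are nearly tied with the large ones.

## 3. GEOMETRY OF THE SET OF MATRICES WITH EQUAL SINGULAR VALUES

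A matrix with equal singular values has the form $\lambda U$, where $\lambda\ge0$ and $U=(u_{ij})$ lies in the Stiefel manifold $\{U:n\times p\mid U'U=I_p\}$. This manifold has dimension

$$k=np-p(p+1)/2 .$$

Let $dU$ be its uniform distribution and $U_0=(I_p,O)'$. For $y\in\mathcal L$, let $E_y$ denote expectation under the density proportional to $\exp(\sum_iy_iu_{ii})$, and put $\mu_i(y)=E_yu_{ii}$. This is the matrix von Mises-Fisher distribution (Khatri and Mardia (1977)). Part (iii) below is its classical approximation for large concentration.

**Lemma 3.1**

(i) $\sum_iy_i(1-\mu_i(y))\le np/2$.

(ii) *There is $C_0>0$ such that $\mu_p(y)\ge y_p/(y_p+C_0)$ for all $y\in\mathcal L$.*

(iii) *Uniformly in $\zeta\in\mathcal L\cap[1,3p]^p$ and $t>0$,*

$$1-\mu_i(t\zeta)=\frac{e_i(\zeta)}t+O(t^{-2}),\qquad e_i(\zeta)=\frac{n-p}{2\zeta_i}+\frac12\sum_{j\ne i}\frac1{\zeta_i+\zeta_j}.$$

**Proof** (i) Let $Y,\tilde Y$ be independent copies of $U\operatorname{diag}(\sqrt{y_i})$ under $dU$, with characteristic function $\chi$. By invariance,

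$$\int e^{-t\sum y_i(1-u_{ii})}dU=Ee^{-t\|Y-\tilde Y\|^2/2}=(2\pi t)^{-np/2}\int|\chi(\xi)|^2e^{-\|\xi\|^2/(2t)}d\xi .$$

So $t^{np/2}$ times the left side is increasing in $t$. Take the logarithmic derivative at $t=1$.

(ii) For $y_p\ge np$ the claim follows from (i), with any $C_0\ge np$. For $y_p\le np$, changing the sign of the last column of $U$ gives

$$\mu_p(y)=E_y[u_{pp}\tanh(y_pu_{pp})]\ge\tanh(y_p)\,E_yu_{pp}^2 .$$

It suffices to bound $E_yu_{pp}^2$ away from zero. Suppose it tends to zero along a sequence. Passing to a subsequence, we may assume that $y_1,\dots,y_s\to\infty$ and that the other $y_i$ stay bounded, where $0\le s<p$. By (i), the first $s$ columns of $U$ converge in probability to those of $U_0$. Given these columns, the density of the others relative to their uniform conditional distribution is bounded below by a positive constant. Under that uniform distribution the mean of $u_{pp}^2$ is $(1-\sum_{i\le s}u_{pi}^2)/(n-s)$, which tends in probability to $1/(n-s)$. This is a contradiction.

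(iii) The claim is trivial for $t\le1$. The function $\sum_i\zeta_i(1-u_{ii})$ vanishes only at $U_0$. Near $U_0$ use the coordinates $\omega_{ij}=(u_{ij}-u_{ji})/2$, $i<j\le p$, and $u_{ji}$, $j>p$. Then

$$2(1-u_{ii})=\sum_{j\le p,\,j\ne i}\omega_{ij}^2+\sum_{j>p}u_{ji}^2+\text{terms of order at least three}.$$

The minimum is uniformly nondegenerate, so Laplace's method applies uniformly in $\zeta$. In its leading term the coordinates are independent centered normal variables with variances $1/\{t(\zeta_i+\zeta_j)\}$ and $1/(t\zeta_i)$, which gives $e_i/t$. The terms of relative order $t^{-1/2}$ are odd and integrate to zero. Q.E.D.

Put $\kappa=\max(k,np/2)$ and $\rho=l_1-l_p$. For $K>0$ define

$$f(X)=\int_0^\infty\!\!\int e^{-\|X-\lambda U\|^2/2}\,\lambda^\kappa e^{-K/\lambda}\,dU\,d\lambda .$$

This marginal density depends on $X$ only through $l$. The next lemma shows that it increases with $l_p$.

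**Lemma 3.2** *There is $K=K(n,p)$ for which*

$$\frac{\partial\log f}{\partial l_p}\ge\min\Big\{l_p,\frac{\rho}{2p}\Big\}\quad\text{on }\mathcal L.\tag{3.1}$$

*Moreover $f(X)\le C(1+\|X\|)^{\kappa-k}$ everywhere, and $f(X)\ge c$ when $\rho\le1$.*

**Proof** Take $X=U_0\operatorname{diag}(l_i)$, and let $\mathsf E$ denote posterior expectation. Put

$$\Lambda=\mathsf E\lambda,\quad v=\mathsf E\lambda^{-2},\quad\bar l=\frac1p\sum_il_i,\quad\theta=l_p+\frac{\partial\log f}{\partial l_p}=\mathsf E[\lambda\mu_p(\lambda l)].$$

In the proof of (3.1) the constants do not depend on $K$. Integration by parts in $\lambda$ gives

$$p\Lambda=\sum_il_i\,\mathsf E\mu_i(\lambda l)+\kappa\,\mathsf E\lambda^{-1}+Kv .\tag{3.2}$$

By Lemma 3.1(i) and $v\ge\Lambda^{-2}$, we have $\Lambda\ge\bar l+K/(p\Lambda^2)$. Thus $\Lambda\ge\bar l$ and $\Lambda^3\ge K/p$. By Lemma 3.1(ii) and Jensen's inequality,

$$\theta\ge\frac{\Lambda^2l_p}{\Lambda l_p+C_0}.\tag{3.3}$$

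If $l_p\le\Lambda/3$ and $K$ is so large that $\Lambda^2\ge6C_0$, this gives $\theta\ge2l_p$, and (3.1) holds.

Now let $l_p>\Lambda/3$. For large $K$ we have $l_p^2\ge\max\{1,k/(2p)\}$. Since $l_1\le p\Lambda<3pl_p$, Lemma 3.1(iii) applies with $\zeta=l/l_p$ and $t=\lambda l_p$. Note that

$$\sum_i\zeta_ie_i(\zeta)=\frac k2,\qquad e_p(\zeta)\le\frac k{2p},\qquad\frac1{3l_p}\le\frac1\Lambda\le\mathsf E\lambda^{-1}\le\sqrt v .$$

The definition of $\theta$ and (3.2) therefore give

$$\theta\ge\Lambda-\frac k{2pl_p}-Cv,\qquad\Lambda\ge\bar l+\frac k{2p\Lambda}+\Big(\frac Kp-C\Big)v .$$

By (3.3) we also have $\Lambda\le\theta+C_0/l_p$, so

$$\frac1{l_p}-\frac1\Lambda\le\frac{\Lambda-l_p}{l_p^2}\le\frac{\theta-l_p}{l_p^2}+9C_0v .$$

Combining these three inequalities, for large $K$,

$$\Big(1+\frac k{2pl_p^2}\Big)(\theta-l_p)\ge\bar l-l_p+\Big(\frac Kp-C\Big)v\ge\frac\rho p .$$

The first factor is at most 2, and (3.1) follows.

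Fix such a $K$. A ball of radius $1/\lambda\le1$ in the Stiefel manifold has measure of exact order $\lambda^{-k}$. So the prior gives mass at most $C(1+\|Y\|)^{\kappa-k}$ to the unit ball about any matrix $Y$, which implies the upper bound on $f$. For the lower bound, integrate only over $l_p+1\le\lambda\le l_p+2$ and $\|U-U_0\|\le1/\lambda$. Q.E.D.

**Lemma 3.3** *Let $Q(X)$ be a finite sum of functions $f(X/\sigma)$ with $\sigma\ge2$. For $0<\epsilon\le1/4$ put*

$$Q_\epsilon=Qe^{-\epsilon\|X\|^2/2},\qquad T_\epsilon=\Big\{\frac{\partial\log Q}{\partial l_p}<\epsilon l_p\Big\},\qquad I_\epsilon=\epsilon^2\int_{T_\epsilon}l_p^2Q_\epsilon\,dX .$$

*Then every minimax member of $\mathcal K_{p-1}$ satisfies*

$$\Big(\int a_p^2Q_\epsilon\,dX\Big)^2\le4I_\epsilon\int_{T_\epsilon}a_p^2Q_\epsilon\,dX .\tag{3.4}$$

*In particular $\int a_p^2Q_\epsilon\,dX\le4I_\epsilon$.*

**Proof** The function $Q_\epsilon$ has finite moments of all orders. It is a mixture of spherical normal densities with variances $(\sigma^{-2}+\epsilon)^{-1}>1$. Hence it is the marginal density of $X$ under a finite prior measure $\pi$, and

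$$0\ge\int\Delta R\,d\pi=\int\Big(a_p^2+2a_p\frac{\partial\log Q_\epsilon}{\partial l_p}\Big)Q_\epsilon\,dX .$$

By (3.1), $\partial Q/\partial l_p\ge0$, so $\partial\log Q_\epsilon/\partial l_p\ge-\epsilon l_p1_{T_\epsilon}$. Now use $a_p\ge0$ and the Cauchy-Schwarz inequality. Q.E.D.

To bound $I_\epsilon$ we need the size of a conical neighborhood of the set $\{\rho=0\}$.

**Lemma 3.4** *For fixed $j\ge0$ and all $0<\eta,\epsilon\le1$,*

$$\epsilon^2\int_{\rho\le\eta l_p}l_p^2(1+\|X\|)^je^{-\epsilon\|X\|^2/2}dX\le C_j\,\eta^{p(p+1)/2-1}\epsilon^{1-(np+j)/2}.$$

**Proof** On this set $l_p\le\|X\|\le Cl_p$ and $J\le Cl_p^{p(n-p)}(\eta l_p^2)^{p(p-1)/2}$. Each of $l_1,\dots,l_{p-1}$ lies in an interval of length $\eta l_p$. After integrating them out, it remains to integrate $l_p^{np+1}(1+l_p)^je^{-\epsilon l_p^2/2}$. Q.E.D.

## 4. MINIMAX ESTIMATORS WHICH KEEP THE LEADING PRINCIPAL COMPONENTS

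We begin with the question of existence.

**Theorem 4.1** *If $m\ge3$, there is a function $\phi(l)$ with values in $[0,1]$ such that $X_{\mathcal M}+(1-\phi)E_{\mathcal M}$ has $\Delta R(M)<0$ for every $M$. If $m\le2$, every minimax member of $\mathcal K_q$ equals $X$ almost everywhere.*

**Proof** Let $m\ge3$. There are two cases.

(A) If $q=p-1$, then $n\ge p+2$. Put $s=p$, $w=(1,\dots,1)$ and $\tau=x_1-x_p$. This $w$ is the direction of Efron-Morris shrinkage.

(B) If $q\le p-2$, put $s=p-1$, $w=(1,\dots,1,-x_p/x_1)$ and $\tau=x_1-x_{p-1}+l_1l_p$.

In both cases $s>q$ and $\sum_iw_i\,\partial\tau/\partial x_i=0$. For small $\epsilon>0$ define

$$\psi=(\epsilon-\tau)_+\min\{1,(x_1-1)_+\},\qquad b_i=\frac{\psi w_i}{l_i},\qquad\phi=\frac{\sum_ib_i}{\sum_{j>q}l_j},$$

with $b=0$ and $\phi=0$ where $\psi=0$. Then $b$ is regular and $\sum_iw_i\,\partial\psi/\partial x_i\ge0$. In case (A), (2.1) gives $D(b)\ge\psi(n-p-1)\sum_i1/x_i$. In case (B) it gives

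$$D(b)\ge\psi\Big\{(n-p-1)\sum_{i<p}\frac1{x_i}-\frac{n-p+1}{x_1}+2\sum_{i<p}\frac{1+x_p/x_1}{x_i-x_p}\Big\}\ge\psi(n-p+1)\sum_{i=2}^{p-1}\frac1{x_i}.$$

So $D(b)\ge\psi/x_1$ in both cases.

Where $\psi>0$ we have $l_1\ge1$, $\psi\le\epsilon$, and $l_1-l_i\le\epsilon/l_1$ for $i\le s$. In case (B) we also have $l_p\le\epsilon/l_1$. Hence

$$\phi=\frac\psi{x_1}\Big(\frac s{s-q}+O(\epsilon)\Big).$$

Put $a_i=0$ for $i\le q$ and $a_j=\phi l_j$ for $j>q$. For small $\epsilon$ we have $0\le\phi\le1$, $a_i\le b_i$ for $i\le q$, and $a_j\ge b_j$ for $j>q$. Since $\sum a_i=\sum b_i$, condition (2.3) holds. Moreover $\sum a_i^2=O(\epsilon\psi/x_1)$ and

$$\sum_i(b_i-a_i)l_i=\sum_i(a_i-b_i)(l_1-l_i)=O(\epsilon\psi/x_1).$$

For the term $i=p$ of case (B), this uses $(a_p-b_p)l_1=(\phi+\psi/x_1)l_1l_p$. Thus $B\le(O(\epsilon)-2)\psi/x_1$, and Theorem 2.1 proves the first assertion.

Now let $m\le2$, so that $q=p-1$ and $n\in\{p,p+1\}$. Apply Lemma 3.3 with $Q(X)=f(X/2)$. By (3.1), $T_\epsilon\subset\{\rho\le8p\epsilon l_p\}$. Put $j=\kappa-k=p(p+1-n)/2\ge0$. Lemmas 3.2 and 3.4 give $I_\epsilon\le C\epsilon^{j/2}\le C$ for small $\epsilon$.

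By monotone convergence, $\int a_p^2Q\,dX<\infty$. The sets $T_\epsilon$ decrease to a null set as $\epsilon\downarrow0$, so the right side of (3.4) tends to zero. Therefore $\int a_p^2Q\,dX=0$. Q.E.D.

The estimator just constructed acts only near ties of the singular values. We next ask for an improvement which persists however strong a signal of rank $q$ may be. From now on write

$$z=x_{q+1}=l_{q+1}^2 .$$

**Theorem 4.2** *If $m\ge(q+1)(q+2)$, then $\mathcal K_q$ contains a minimax estimator with*

$$\sup_{\operatorname{rank}M\le q}\Delta R(M)<0 .\tag{4.1}$$

*If $q=p-1$, such an estimator exists only if $m\ge(q+1)(q+2)$.*

**Proof of sufficiency** Put $r=q+1$ and use the coordinates $x_1,\dots,x_r$ and $\xi_j=x_j/z$, $j>r$. Fix a smooth function $\eta(\xi)\ge0$, not identically zero, with compact support in $\{1>\xi_{r+1}>\dots>\xi_p>0\}$. If $r=p$, take $\eta=1$. Write $\Pi_u=\prod_{i<j\le u}(x_i-x_j)$, and let $\hat J$ be the density of (2.2) in these coordinates. On the support of $\eta$,

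$$\hat J\asymp z^{m/2-1}\,\Pi_r\prod_{i\le q}x_i^\nu,\qquad\nu=\frac{n-p-1}2+p-r>0,\tag{4.2}$$

where $\asymp$ means that the ratio lies between two positive constants.

Let $\chi$ be a smooth probability density supported in $[1/(2r^2),1/r^2]$, with distribution function $\Xi$, and let $y_i=x_i-x_{i+1}$. For $s=1,\dots,r$, with $u=r-s$, define

$$e_s=(s-1)\nu+\frac{s(s+1)}2-1,\qquad G_s(z)=z^{m/2}(1+z)^{e_s-m/2},$$

$$\Phi_s=\epsilon\,\eta(\xi)\,G_s(z)\,\Pi_u\prod_{i\le u}x_i^{\nu+s}\,\Xi(y_i)\prod_{u<i\le q}\chi(y_i),\qquad\psi_s=\Phi_s/\hat J .$$

Let $V_s=\sum_{u<i\le r}\partial/\partial x_i$, taken at fixed $\xi$. We let $b$ correspond to the vector field $\sum_s\psi_sV_s$. That is,

$$\beta_i=\sum_{s>r-i}\psi_s\quad(i\le r),\qquad\beta_j=\xi_j\beta_r\quad(j>r).$$

Put $a_i=0$ for $i\le q$, $a_r=\sum_{i\le r}b_i$, and $a_j=b_j$ for $j>r$. Then (2.3) holds.

We first bound $\psi_s$. On its support, $y_i\ge1/(2r^2)$ for all $i\le q$, and $x_i\asymp1+z$ for $u<i\le q$. Also $x_i/(x_i-x_j)\le C(1+z)$ for $i\le u<j\le r$. By (4.2),

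$$\psi_s\le C\epsilon z(1+z)^{s(s+1)/2+su-m/2-1}\le C\epsilon z(1+z)^{-1-u}.\tag{4.3}$$

The second inequality uses $s(s+1)/2+su=r(r+1)/2-u(u+1)/2$ and the hypothesis $m\ge r(r+1)$. Since $0\le a_j\le r\beta_rl_j/z$ for $j\ge r$, the estimator belongs to $\mathcal K_q$ for small $\epsilon$.

The field $b$ is regular. Indeed $\psi_s/z$ is smooth in $(x_1,\dots,x_r,\xi)$ with derivatives of polynomial growth, the derivatives of $\xi$ in $l$ are $O(1/l_r)$, and each $b_i$ carries a factor $z/l_i$ $(i\le q)$ or $l_i$ $(i\ge r)$, which is at most $l_r$.

Next we bound $D(b)=2\hat J^{-1}\sum_sV_s\Phi_s$. Put

$$\gamma_s=\frac{G_s'}{G_s}=\frac{m/2+e_sz}{z(1+z)},\qquad\Gamma=\sum_s\gamma_s\psi_s .$$

Then $\gamma_s\ge2/z$ for $s\ge2$. We have $V_s\Phi_s=\gamma_s\Phi_s-\Phi_s^*$, where $\Phi_r^*=0$ and, for $s<r$, $\Phi_s^*$ is $\Phi_s$ with $\Xi(y_u)$ replaced by $\chi(y_u)$. On the support of $\Phi_s^*$ we have $x_u\le1+z$. Since $e_{s+1}-e_s=\nu+s+1$,

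$$\Phi_s^*=\Phi_{s+1}\frac{x_u^{\nu+s}}{(1+z)^{\nu+s+1}}\prod_{i<u}\frac{x_i-x_u}{x_i}\le\frac{\Phi_{s+1}}{1+z}\le\frac12\gamma_{s+1}\Phi_{s+1}.$$

Hence $D(b)\ge\Gamma$.

By (4.3), $\psi_s\le C\epsilon z\gamma_s$ for every $s$; for $s=1$ this uses $u=q\ge1$. Therefore $\sum a_j^2\le C\sum_s\psi_s^2/z\le C\epsilon\Gamma$. Also $\sum_{u<i\le q}(x_i-z)\le1$ on the support of $\psi_s$, so

$$2\sum_i(b_i-a_i)l_i=2\sum_{i\le q}b_i(l_i-l_r)\le\sum_{i\le q}\beta_i\frac{x_i-z}z\le\sum_{s\ge2}\frac{\psi_s}z\le\frac\Gamma2 .$$

For a small fixed $\epsilon$ we obtain $B\le-\Gamma\le-\gamma_1\psi_1$. The estimator is minimax by Theorem 2.1.

Finally, let $M$ have rank at most $q$ and singular values $\lambda_i$. Fix $\xi^0$ with $\eta(\xi^0)>0$. Let $X_0$ have the singular vectors of $M$, and singular values $\lambda_i+2(r-i)+1$ for $i\le r$ and $(\xi_j^0)^{1/2}$ for $j>r$. On a ball of fixed radius about $X_0$ we have $z\asymp1$, $\eta\ge c$ and $\Xi(y_i)=1$ for $i\le q$. By (4.2), $\gamma_1\psi_1\ge c$ there. Since $\|X_0-M\|\le C$, this ball has probability at least $c$. This proves (4.1).

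**Proof of necessity** Let $q=p-1$, and suppose that a minimax member of $\mathcal K_q$ satisfies (4.1). By Theorem 4.1, $n\ge p+2$, so $\kappa=k$ and $f$ is bounded. Fix $\alpha>0$. Constants may now depend on $\alpha$ and on the estimator. Apply Lemma 3.3 with

$$L=2^N,\qquad Q(X)=\sum_{j=1}^Nf(X/2^j)\le CN,\qquad\epsilon=L^{-2-4\alpha},$$

and let $N\to\infty$. By (3.1),

$$\frac{\partial\log Q}{\partial l_p}\ge w\min\Big\{l_p,\frac\rho{2p}\Big\},\qquad w=\frac1Q\sum_{j=1}^N4^{-j}f(X/2^j)\ge L^{-2}>\epsilon .$$

So $w\rho<2p\epsilon l_p$ on $T_\epsilon$.

The region $\|X\|>L^{1+3\alpha}$, where $\epsilon\|X\|^2>L^{2\alpha}$, contributes $o(1)$ to $I_\epsilon$. On the rest of $T_\epsilon$ we have $\epsilon l_p\le L^{-1-\alpha}$, and hence $\rho<2pL^{1-\alpha}<L$. Apply the lower bound of Lemma 3.2 to the first term of $Q$ with $2^j\ge\rho$. It gives $w\ge c/\{N\max(1,\rho)^2\}$, and so

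$$\frac\rho{\max(1,\rho)^2}\le CN\epsilon l_p\le CNL^{-1-\alpha}.$$

For large $N$ this excludes $1\le\rho<L$, and leaves $\rho\le CN\epsilon l_p$. Lemma 3.4 now gives $I_\epsilon\le CN^{p(p+1)/2}\epsilon^{-p(n-p-1)/2}$. The last term of $Q$ shows that $Q_\epsilon\ge c$ on $\|X\|\le L$. Therefore

$$\int_{\|X\|\le L}a_p^2\,dX\le CN^{p(p+1)/2}L^{(1+2\alpha)p(n-p-1)}.\tag{4.4}$$

On the other hand, $\Delta R(M)\ge-2(np\,E_Ma_p^2)^{1/2}$, so (4.1) gives $E_Ma_p^2\ge c$ on $\mathcal M$. The $d$-dimensional cone $\mathcal M$ contains at least $cL^d$ points of norm at most $L/2$ with mutual distances at least 1. The sum of the normal densities centered at these points is bounded by $C$. Since $a_p\le\|X\|$, the quantity $E_M[a_p^2;\|X\|>L]$ tends to zero uniformly over these points. Hence the left side of (4.4) is at least $cL^d$.

Letting $N\to\infty$ and then $\alpha\to0$ gives $d\le p(n-p-1)$. That is, $m=np-d\ge p(p+1)=(q+1)(q+2)$. Q.E.D.

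For example, let $p=2$ and $q=1$. Shrinking $l_2$ alone can dominate $X$ exactly when $n\ge4$. It can do so with a uniform gain over all means of rank at most one exactly when $n\ge7$.

We now give an explicit estimator which discards the residual entirely when it is small. Choose constants $S_0>0$, $z_0\ge n$ and $A\ge5$. Put $S=\|E_{\mathcal M}\|^2$, $\delta=z_0/A$, and

$$t_i=x_i-z,\qquad w_i=\frac{\delta^2}{\delta^2+t_i^2}\quad(i\le q),\qquad\omega=\sum_{i\le q}\frac{zw_i}{x_i}.$$

Define

$$\phi=\min\Big\{1,\frac{S_0}S\Big\}\,\min\Big\{1,\frac{z_0}z\Big\}^{qA}\prod_{i\le q}k_i^{\,p+1},\qquad k_i=\min\Big\{1,\frac{x_i}{t_i}\Big(\frac{z_0}z\Big)^A\Big\},$$

and $\phi_*=\min\{1,(1+\omega)\phi\}$. The estimator is

$$\hat M=X_{\mathcal M}+(1-\phi_*)\,l_{q+1}g_{q+1}h_{q+1}'+(1-\phi)\sum_{j>q+1}l_jg_jh_j'.\tag{4.5}$$

It belongs to $\mathcal K_q$, and it equals $X_{\mathcal M}$ whenever $S\le S_0$ and $z\le z_0$.

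**Theorem 4.3** *The estimator (4.5) satisfies $\Delta R(M)\le-\Theta\,E\phi$ for every $M$, where*

$$\Theta=2m-S_0-2q(z_0-n+p+1)-\frac{3qz_0}A-4q(p+2)A-4 .$$

*In particular, if $\Theta>0$, it is minimax and has risk below $np$ everywhere.*

**Proof** Let $b$ correspond to the vector field $\phi W$, where

$$W=\sum_{i\le q}zw_i\frac\partial{\partial x_i}+\sum_{j>q}x_j\frac\partial{\partial x_j}.$$

Thus $b_i=\phi zw_i/l_i$ for $i\le q$ and $b_j=\phi l_j$ for $j>q$. This $b$ is regular, because $z/l_i$ is Lipschitz on $\mathcal L$ and $1/k_i=\max\{1,(1-z/x_i)(z/z_0)^A\}$. We have $a_{q+1}\le(1+\omega)\phi l_{q+1}\le\sum_{i\le q+1}b_i$ and $a_j=b_j$ for $j>q+1$. So (2.3) holds.

Put $y_i=z(1-w_i)/t_i=zt_i/(\delta^2+t_i^2)$. Write $D(b)=2W\phi+\phi D_0$, where $D_0$ is the expression (2.1) for the field $W$. The terms of $D_0$ involving only indices greater than $q$ sum to $m$. For distinct $i,i'\le q$ and for $j>q$,

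$$\frac{\partial(zw_i)}{\partial x_i}=-2w_iy_i,\qquad\frac{z(w_i-w_{i'})}{x_i-x_{i'}}=-(y_iw_{i'}+y_{i'}w_i),\qquad\frac{zw_i-x_j}{x_i-x_j}\ge-y_i .$$

Since $w_i\le1$, it follows that

$$D_0\ge m+(n-p-1)\omega-2(p+1)\sum_{i\le q}y_i .\tag{4.6}$$

We claim that $W\log k_i\ge y_i-A$ almost everywhere. Where $k_i<1$, this follows from $Wx_i\ge0$, $Wt_i=-y_it_i$ and $Wz=z$. Where $k_i=1$, we must show $y_i\le A$. If $z\le2z_0$, then $y_i\le z/(2\delta)\le A$. If $\zeta=z/z_0>2$, then $k_i=1$ means $t_i\le z/(\zeta^A-1)$, so

$$y_i\le\frac{zt_i}{\delta^2}\le\frac{A^2\zeta^2}{\zeta^A-1}\le\frac{4A^2}{2^A-1}\le A .$$

This proves the claim. Since $WS=S$, we get $W\log\phi\ge-1-qA+(p+1)\sum_i(y_i-A)$. Together with (4.6),

$$D(b)\ge\phi\{m+(n-p-1)\omega-2-2q(p+2)A\}.\tag{4.7}$$

It remains to bound the other terms of (2.4). Let $H(u)=2\int_0^u\min(1,t)\,dt$, so that $H((1+\omega)\phi)=\phi_*^2-2\phi_*+2(1+\omega)\phi$. Since $z\sum_iw_i-z\omega\le\sum_iw_it_i\le q\delta/2$,

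$$\begin{aligned}\sum_ia_i^2+2\sum_i(b_i-a_i)l_i&\le\phi^2(S-z)+zH((1+\omega)\phi)+q\delta\phi\\&\le\phi^2S+2\phi\omega z\min\{1,(q+1)\phi\}+q\delta\phi .\end{aligned}$$

Here $\phi S\le S_0$, and

$$z\min\{1,(q+1)\phi\}\le z\,(2^q\phi)^{1/(qA)}\le2^{1/A}z_0\le z_0+\delta .$$

With (4.7) and $\omega\le q$, this gives

$$B\le\phi\{S_0+2\omega(z_0+\delta-n+p+1)+q\delta-2m+4+4q(p+2)A\}\le-\Theta\phi .$$

Apply Theorem 2.1. Q.E.D.

**Corollary 4.1** *Suppose $m\ge200q\sqrt{np}$. Take $S_0=3m/2$, $z_0=n+m/(10q)$ and $A=m/(40pq)$. Then (4.5) has risk below $np$ for every $M$. If $\operatorname{rank}M\le q$, then*

$$P(\hat M\ne X_{\mathcal M})\le\varepsilon,\qquad R(M,\hat M)\le R(M,X_{\mathcal M})+(m+1)\sqrt\varepsilon,$$

*where $\varepsilon=2\exp\{-m^2/(3520npq)\}$.*

**Proof** The hypothesis gives $pq\le m/200$ and $A\ge5$. The last four terms subtracted in $\Theta$ are at most $m/5+3pq$, $0.003m+12pq$, $m/5$ and $2pq$, respectively. Their sum is at most $0.488m$, so $\Theta>0$.

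Let $\operatorname{rank}M\le q$. We use a familiar comparison (cf. Schott (1984)). After a rotation, $X=(X_1,X_2)$, where $X_2:n\times(p-q)$ has mean zero. Let the columns of $V=V(X_1)$ be an orthonormal basis of the orthogonal complement of the column space of $X_1$. Then $Z=V'X_2$ is an $(n-q)\times(p-q)$ standard normal matrix, and $X-(O,VZ)$ has rank at most $q$. By Weyl's inequality, $l_{q+j}(X)\le l_j(Z)$ for each $j$.

The chi-square tail bound gives $P(S>3m/2)\le e^{-m/25}\le\varepsilon/2$. Theorem II.13 of Davidson and Szarek (2001) gives

$$P\{l_1(Z)>\sqrt{n-q}+\sqrt{p-q}+u\}\le e^{-u^2/2},\qquad u>0.\tag{4.8}$$

Put $\tau=m/q$ and $u=\tau/(40\sqrt{z_0})$. Then $\sqrt{z_0}-\sqrt n\ge2u$. Also $\sqrt p\le u$, because $1600pz_0=1600np+160p\tau\le0.84\tau^2$. Since $z_0\le1.1np/q$, (4.8) yields $P(z>z_0)\le e^{-u^2/2}\le\varepsilon/2$.

Finally, put $\hat l_j=l_j-a_j$. By Lemma 2.2,

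$$R(M,\hat M)-R(M,X_{\mathcal M})=E\sum_{j>q}(\hat l_j^2-2\hat l_j\theta_j)\le E[S;\hat M\ne X_{\mathcal M}].$$

Use $ES^2\le m(m+2)$ and the Cauchy-Schwarz inequality. Q.E.D.

**Remark 4.1** The constant 200 is conservative, and Theorem 4.3 applies directly in moderate dimensions. For $(n,p,q)=(100,20,1)$, the choice $S_0=2500$, $z_0=340$, $A=5$ gives $\Theta=92$. By (4.8) and the chi-square tail bound, this minimax estimator equals $X_{\mathcal M}$ with probability above $0.9997$ for every $M$ of rank at most one.

## 5. SOME DISCUSSION

Takemura and Kuriki (1998) traced their difficulty to the fact that the small singular values range over a bounded set once the large ones are fixed. Lemma 2.1 confirms that this defeats any argument based on the sign of the unbiased estimator of risk. The risk itself behaves differently. Near a tie $l_q=l_{q+1}$, shrinking $l_{q+1}$ has almost the same expected effect as shrinking $l_q$, and Theorem 2.1 measures the difference.

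The negative parts of Theorems 4.1 and 4.2 need no smoothness or equivariance. They do use $a_p\ge0$, and so they say nothing about estimators which sometimes enlarge the smallest singular value. For $q\le p-2$ we have not determined whether $m\ge(q+1)(q+2)$ is necessary for a uniform gain.

The gains in Theorems 4.1 and 4.2 are not quantified, and (4.5) is the estimator intended for use. We do not claim that it is admissible. The cases of unknown covariance and of data dependent $q$ remain to be studied.

## BIBLIOGRAPHY

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, **22**, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, **42**, 855–903.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland, Amsterdam.

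Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*, **59**, 335–347.

James, A. T. (1954). Normal multivariate analysis and the orthogonal group. *Ann. Math. Statist.*, **25**, 40–75.

Khatri, C. G. and Mardia, K. V. (1977). The von Mises-Fisher matrix distribution in orientation statistics. *J. Roy. Statist. Soc. B*, **39**, 95–106.

Li, X., Matsuda, T. and Komaki, F. (2024). Matrix norm shrinkage estimators and priors. arXiv:2406.06137.

Maruyama, Y. and Takemura, A. (2023). Non-minimaxity of debiased shrinkage estimators. arXiv:2306.04232.

Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. *Biometrika*, **102**, 843–854.

Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika*, **109**, 503–519.

Schott, J. R. (1984). Optimal bounds for the distributions of some test criteria for tests of dimensionality. *Biometrika*, **71**, 561–567.

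Sheena, Y. and Takemura, A. (1992). Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss. *J. Multivariate Anal.*, **41**, 117–131.

Stein, C. (1973). Estimation of the mean of a multivariate normal distribution. In *Proc. Prague Symp. Asymptotic Statistics*, 345–381.

Takemura, A. and Kuriki, S. (1998). Shrinkage to smooth non-convex cone: Principal component analysis as Stein estimation. *Discussion Paper 98-F-5*, Faculty of Economics, Univ. of Tokyo.

Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal mean matrix. *J. Multivariate Anal.*, **99**, 2251–2264.

Zheng, Z. (1986). On estimation of matrix of normal mean. *J. Multivariate Anal.*, **18**, 70–82.
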